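\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Re@}{}
\newcommand{\RInDCAe}{RInDCA$_{\mathrm e}$}
\newcommand{\RInDCAn}{RInDCA$_{\mathrm n}$}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{A Short Convergence Proof for the Refined Inertial DC Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the refined inertial algorithm (RInDCA) of You and Niu for difference-of-convex (DC) programming. Their main theorem states that every bounded sequence generated by its exact version converges to a critical point, provided that an auxiliary function has the Kurdyka--\L ojasiewicz (KL) property. We give a short proof under the same hypotheses. The steps that are longer than half of the preceding step carry at least half of the total length. Near any given point, these steps are bounded by the terms of a telescoping series, and compactness concludes. The proof needs neither the uniformized KL property, nor a nonlinear recursion for the step lengths, nor a separate case for finite termination. The same method handles the inexact version, whose proof was omitted in the original paper. Finally, an example shows that the KL property of the objective function alone does not suffice.
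\end{abstract}

\section{Introduction}\label{sec:1}

Difference-of-convex (DC) programming deals with problems of the form
\begin{equation}\label{P}\tag{$P$}
\min\{f(x):=f_1(x)-f_2(x):x\in\R^n\},
\end{equation}
with proper closed convex components $f_1$ and $f_2$, both possibly nonsmooth. A point $\bar x$ is \emph{critical} for \eqref{P} if $\partial f_1(\bar x)\cap\partial f_2(\bar x)\neq\emptyset$. We keep the standing hypotheses of You and Niu \cite{YN}.

\begin{assumption}\label{ass:1}
(a) Some closed set $Y$ satisfies $\dom f_1\subseteq Y\subseteq\operatorname{int}(\dom f_2)$.
(b) The function $f$ has a finite lower bound $f^*$.
\end{assumption}

The classical method for \eqref{P} is the DC algorithm (DCA) \cite{PL}. De Oliveira and Tcheou \cite{OT} added a heavy-ball term to it, with inertial step-size $\gamma\in[0,\sigma_2/2)$, where $\sigma_i$ denotes a strong convexity parameter of $f_i$. You and Niu \cite{YN} enlarged this range to $[0,(\sigma_1+\sigma_2)/2)$ and called the resulting method RInDCA. Their main theorem \cite[Theorem 3]{YN} asserts that a bounded sequence of exact iterates converges to a critical point whenever
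\begin{equation}\label{eq:E}
E(x,y,z):=f_1(x)-\langle x,y\rangle+f_2^*(y)+\frac{\sigma_1-\gamma}{2}\|x-z\|^2
\end{equation}
is a Kurdyka--\L ojasiewicz (KL) function.

Results of this kind have a well-established proof. Attouch et al.\ \cite{ABS} showed by induction that a descent sequence is trapped near one of its limit points. This requires the decrease to control the motion of all variables, whereas the decrease of $E$ gives no such control over $y$. Bolte et al.\ \cite[Lemma 6]{BST} replaced the induction by the uniformized KL property, which provides one desingularizing function around the whole limit set. Liu et al.\ \cite{LPT} applied this property to an auxiliary function containing $f_2^*$, and the proof in \cite{YN} follows theirs. One studies the limit set, sets aside finite termination, uniformizes, and then resolves a nonlinear inequality between consecutive step lengths by the arithmetic--geometric mean inequality. The abstract theorems of Ochs \cite[Theorem 10]{Ochs} and Bonettini et al.\ \cite[Theorem 5]{BOPR} cover this last part of the argument, but their proofs also go through the limit set and uniformization. See \cite{Niu} for a framework specific to DCA and \cite{Tao} for a recent variant of the standard argument.

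In this paper we use two observations instead. First, a step that is at most half as long as the preceding one can be charged to that step and then ignored. For the other steps, the inertial term is bounded by a multiple of the current step, so there is no recursion to resolve. Second, the summability of these steps is a local question. We bound the total length of those taken in one KL neighborhood, however often the sequence leaves it and returns.

The telescoping estimate behind the second observation is the classical one of \L ojasiewicz; see \cite{Kur} for gradient curves and \cite{AMA} for sequences. A finite covering is also what underlies \cite[Lemma 6]{BST}. Other partitions of the iterations appear in the KL analysis of nonmonotone methods, e.g., \cite{QP}. The function $E$ and the estimates in Lemma \ref{lem:est} come from \cite{YN}, after \cite{LPT}, and we prove the estimates in full.

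Our \textit{contributions} are: (1) a short proof of \cite[Theorem 3]{YN} with unchanged hypotheses, using only textbook facts; it consists of Lemmas \ref{lem:lim} and \ref{lem:est} and Theorems \ref{thm:sub} and \ref{thm:main}; (2) a proof of sequential convergence for the inexact algorithm, which is announced without proof in \cite{YN}; (3) an example showing that the KL assumption on $E$ cannot be replaced by the same assumption on $f$.

Section \ref{sec:2} collects the preliminaries, and Section \ref{sec:3} recalls the algorithm. Subsequential convergence is proved in Section \ref{sec:4}. Section \ref{sec:5} contains the main theorem, followed by the inexact case and the example. Section \ref{sec:6} concludes.

\section{Notations and preliminaries}\label{sec:2}

We write $h^*$ for the conjugate of a function $h$ and $\partial h$ for its limiting subdifferential, which is the usual subdifferential when $h$ is convex. For $\sigma\ge0$, we call $h$ \emph{$\sigma$-convex} if $h-\frac\sigma2\|\cdot\|^2$ is convex. For convex $h$, the relation $v\in\partial_\varepsilon h(x)$ means that $h(u)\ge h(x)+\langle v,u-x\rangle-\varepsilon$ for all $u$.

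We use the following facts about a proper closed convex function $h$.
\begin{itemize}
\item[(F1)] If $h$ is $\sigma$-convex and $v\in\partial h(x)$, then $h(u)\ge h(x)+\langle v,u-x\rangle+\frac\sigma2\|u-x\|^2$ for all $u$ \cite[Theorem 5.24]{Beck}.
\item[(F2)] $v\in\partial h(x)\iff h(x)+h^*(v)=\langle x,v\rangle\iff x\in\partial h^*(v)$ \cite[Theorem 23.5]{Roc}.
\item[(F3)] $\partial h$ is bounded on compact subsets of $\operatorname{int}(\dom h)$ \cite[Theorem 24.7]{Roc}.
\item[(F4)] $\partial(h+Q)=\partial h+\nabla Q$ for every $C^1$ function $Q$ \cite[Exercise 8.8]{RW}.
\end{itemize}

\begin{definition}[KL property]
A proper closed function $H$ is a \emph{KL function} if, for each $\bar w$ with $\partial H(\bar w)\neq\emptyset$, one can find an open neighborhood $U$ of $\bar w$, a number $\eta>0$, and a continuous concave function $\varphi:[0,\eta)\to[0,\infty)$, with $\varphi(0)=0$ and with continuous positive derivative on $(0,\eta)$, such that
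\begin{equation}\label{eq:KL}
\varphi'(H(w)-H(\bar w))\,\dist(0,\partial H(w))\ge1
\quad\text{if } w\in U \text{ and } 0<H(w)-H(\bar w)<\eta.
\end{equation}
\end{definition}

The next lemma is a standard continuity property. It provides both the criticality of a limit point and the function value there.

\begin{lemma}\label{lem:lim}
Let $H$ be the sum of a proper closed convex function and a quadratic form $Q$. If $w^j\to\bar w$, $g^j\in\partial H(w^j)$ and $g^j\to0$, then $H(w^j)\to H(\bar w)$ and $0\in\partial H(\bar w)$.
\end{lemma}

\begin{proof}
By (F4), $g\in\partial H(w)$ if and only if $H(u)\ge H(w)+\langle g,u-w\rangle+Q(u-w)$ for all $u$. Applying this to $(w^j,g^j)$ and letting $j\to\infty$, we get
\[
H(u)\ge\limsup_{j\to\infty}H(w^j)+Q(u-\bar w)\quad\text{for all }u.
\]
The choice $u=\bar w$ and the closedness of $H$ give $H(w^j)\to H(\bar w)$. The displayed inequality then says that $0\in\partial H(\bar w)$.
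\end{proof}

\section{The refined inertial DC algorithm}\label{sec:3}

Let $f_i$ be $\sigma_i$-convex for $i=1,2$. The algorithm starts from $x^{-1}=x^0\in\dom f_1$. We denote its steps and their lengths by
\[
s^k:=x^k-x^{k-1},\qquad d_k:=\|s^k\|\qquad(k\ge0),
\]
so that $d_0=0$. At iteration $k\ge0$, it selects $y^k$ and $x^{k+1}$ with
\begin{equation}\label{eq:alg}
y^k\in\partial f_2(x^k),\qquad
y^k+\gamma s^k\in\partial_{\varepsilon_{k+1}}f_1(x^{k+1}),\qquad
0\le\varepsilon_{k+1}\le\frac{\lambda\sigma_2}{2}d_{k+1}^2.
\end{equation}
Two versions are considered in \cite{YN}.
\begin{itemize}
\item The exact version \RInDCAe\ has $\lambda=0$ and $0\le\gamma<(\sigma_1+\sigma_2)/2$. Thus $y^k+\gamma s^k\in\partial f_1(x^{k+1})$.
\item The inexact version \RInDCAn\ has $\sigma_2>0$, $\lambda\in(0,1)$ and $0\le\gamma<\bar\sigma/2$, where $\bar\sigma:=\sigma_1(1-t)+\sigma_2-\lambda\sigma_2/t$ for a fixed $t\in(0,1]$.
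\end{itemize}
In both cases we put $w^k:=(x^k,y^{k-1},x^{k-1})$ for $k\ge1$. If $\{x^k\}$ is bounded, then its closure is a compact subset of $Y$, and so $\{w^k\}$ is bounded by (F3).

\section{Subsequential convergence analysis}\label{sec:4}

In this section the iterates are generated by \RInDCAe. Set $a:=\sigma_1-\gamma$ and $c:=(\sigma_1+\sigma_2)/2-\gamma>0$. The function $E$ is $f_1(x)+f_2^*(y)$ plus a quadratic form. Hence Lemma \ref{lem:lim} applies to it, and (F4) gives
\begin{equation}\label{eq:dE}
\partial E(x,y,z)=\big(\partial f_1(x)-y+a(x-z)\big)\times\big(\partial f_2^*(y)-x\big)\times\{a(z-x)\}.
\end{equation}

\begin{lemma}\label{lem:est}
Let $D:=1+\gamma+2|a|$. For every $k\ge1$, we have $E(w^k)\ge f^*$, and there is $g^k\in\partial E(w^k)$ such that
\begin{equation}\label{eq:est}
E(w^k)-E(w^{k+1})\ge c\,d_k^2,\qquad \|g^k\|\le D(d_k+d_{k-1}).
\end{equation}
\end{lemma}

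\begin{proof}
For $k\ge0$, (F2) and (F1) give
\begin{align}
E(w^{k+1})&=f_1(x^{k+1})-f_2(x^k)-\langle y^k,s^{k+1}\rangle+\tfrac a2d_{k+1}^2,\label{eq:val}\\
f_2(x^{k+1})&\ge f_2(x^k)+\langle y^k,s^{k+1}\rangle+\tfrac{\sigma_2}2d_{k+1}^2,\label{eq:f2}\\
f_1(x^k)&\ge f_1(x^{k+1})-\langle y^k+\gamma s^k,s^{k+1}\rangle+\tfrac{\sigma_1}2d_{k+1}^2.\label{eq:f1}
\end{align}
Bound \eqref{eq:val} from below by \eqref{eq:f2}, and from above by \eqref{eq:f1} and $2\langle s^k,s^{k+1}\rangle\le d_k^2+d_{k+1}^2$. The result is
\[
f(x^{k+1})+\big(c+\tfrac\gamma2\big)d_{k+1}^2\ \le\ E(w^{k+1})\ \le\ f(x^k)+\tfrac\gamma2d_k^2.
\]
The lower bound shows that $E(w^k)\ge f^*$. Subtracting the upper bound for $E(w^{k+1})$ from the lower bound for $E(w^k)$ gives the first inequality in \eqref{eq:est}. Finally, by \eqref{eq:alg}, (F2) and \eqref{eq:dE}, the vector
\begin{equation}\label{eq:g}
g^k:=(\gamma s^{k-1}+as^k,\,-s^k,\,-as^k)
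\end{equation}
belongs to $\partial E(w^k)$, and it satisfies the second inequality.
\end{proof}

\begin{theorem}\label{thm:sub}
The values $E(w^k)$ decrease to a finite limit $\zeta$, and $d_k\to0$. Every limit point $\bar w$ of $\{w^k\}$ satisfies $E(\bar w)=\zeta$ and $0\in\partial E(\bar w)$. If $\{x^k\}$ is bounded, then its limit points are critical for \eqref{P}.
\end{theorem}

\begin{proof}
The first assertion follows from Lemma \ref{lem:est}. Hence $g^k\to0$, and Lemma \ref{lem:lim} gives the second. If $\{x^k\}$ is bounded, each of its limit points $\bar x$ extends to a limit point $(\bar x,\bar y,\bar x)$ of $\{w^k\}$. By \eqref{eq:dE} and (F2), the inclusion $0\in\partial E(\bar x,\bar y,\bar x)$ means that $\bar y\in\partial f_1(\bar x)\cap\partial f_2(\bar x)$.
\end{proof}

\section{Sequential convergence analysis}\label{sec:5}

\subsection{Sequential convergence of \RInDCAe}

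We can now prove the main theorem of \cite{YN}.

\begin{theorem}\label{thm:main}
Suppose that Assumption \ref{ass:1} holds, that $0\le\gamma<(\sigma_1+\sigma_2)/2$, and that $E$ is a KL function. Let $\{x^k\}$ and $\{y^k\}$ be generated by \RInDCAe. Then:
\begin{itemize}
\item[(i)] there is $D>0$ with $\dist(0,\partial E(w^k))\le D(d_k+d_{k-1})$ for all $k\ge1$;
\item[(ii)] if $\{x^k\}$ is bounded, then $\sum_kd_k<\infty$ and $\{x^k\}$ converges to a critical point of \eqref{P}.
\end{itemize}
\end{theorem}

\begin{proof}
Part (i) is contained in Lemma \ref{lem:est}. For (ii), let
\[
K:=\{k\ge1:\ d_{k-1}<2d_k\}.
\]
Since $d_k\le d_{k-1}/2$ for the other indices and $d_0=0$, we have $\sum_{k=1}^md_k\le\sum_{k\in K}d_k+\frac12\sum_{k=1}^md_k$ for every $m$. Therefore
\begin{equation}\label{eq:half}
\sum_{k\ge1}d_k\le2\sum_{k\in K}d_k.
\end{equation}

We claim that every $\bar w\in\R^{3n}$ has an open neighborhood $U$ with
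\begin{equation}\label{eq:loc}
\sum_{k\in K,\ w^k\in U}d_k<\infty.
\end{equation}
If $\bar w$ is not a limit point of $\{w^k\}$, the sum has finitely many terms for small $U$. Otherwise $E(\bar w)=\zeta$ and $0\in\partial E(\bar w)$ by Theorem \ref{thm:sub}, and we take $U,\eta,\varphi$ from the KL property at $\bar w$. Put $r_k:=E(w^k)-\zeta$ and choose $N$ with $r_N<\eta$. For $k\in K$, \eqref{eq:est} gives $r_k\ge c\,d_k^2>0$ and $\|g^k\|\le3Dd_k$. If moreover $k\ge N$ and $w^k\in U$, then concavity and \eqref{eq:KL} yield
\begin{equation}\label{eq:tel}
\varphi(r_k)-\varphi(r_{k+1})\ \ge\ \varphi'(r_k)(r_k-r_{k+1})\ \ge\ \frac{c\,d_k^2}{3Dd_k}\ =\ \frac{c}{3D}\,d_k.
\end{equation}
The differences $\varphi(r_k)-\varphi(r_{k+1})$ are nonnegative for all $k\ge N$, and their sum is $\varphi(r_N)$. This proves \eqref{eq:loc}.

Finitely many such neighborhoods cover the compact closure of $\{w^k\}$, so $\sum_{k\in K}d_k<\infty$. By \eqref{eq:half}, the sequence $\{x^k\}$ has finite length and converges. Its limit is critical by Theorem \ref{thm:sub}.
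\end{proof}

\begin{remark}
Unlike the proofs in \cite{YN,LPT,Ochs,BOPR}, this one never builds a common $\varphi$, a common $\eta$, or a neighborhood of the limit set that contains the tail of the sequence. The covering is used only to add finitely many convergent series. The restriction to $K$ removes $d_{k-1}$ from \eqref{eq:tel}. It also guarantees $r_k>0$, which is why finite termination needs no separate treatment.
\end{remark}

\subsection{Sequential convergence of \RInDCAn}

In this subsection we set $a:=\bar\sigma-\sigma_2-\gamma$ and $c:=\bar\sigma/2-\gamma>0$. The auxiliary function proposed in \cite{YN} is
\[
\widetilde E(x,y,z):=f_1(x)-\langle x,y\rangle+f_2^*(y)+\frac a2\|x-z\|^2,
\]
and its subdifferential is again given by \eqref{eq:dE}. There is one new difficulty: an $\varepsilon$-subgradient of $f_1$ does not provide a subgradient of $\widetilde E$ at $w^k$. We therefore move to a nearby point, as in the Br\o ndsted--Rockafellar theorem \cite{BR}. Applying the KL inequality at such an auxiliary point is a device used in \cite{BOPR}; see also \cite{XLP} for KL analysis with approximate subdifferentials.

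\begin{theorem}\label{thm:inexact}
Suppose that Assumption \ref{ass:1} holds and that $\widetilde E$ is a KL function. Then every bounded sequence $\{x^k\}$ generated by \RInDCAn\ has finite length and converges to a critical point of \eqref{P}.
\end{theorem}

\begin{proof}
\emph{Descent.} For $k\ge1$, let $h_k:=f_1-\langle y^{k-1}+\gamma s^{k-1},\cdot\rangle$. By \eqref{eq:alg}, we have $h_k\ge h_k(x^k)-\varepsilon_k$ everywhere. Evaluating at $(1-t)x^k+tx^{k-1}$ and using $\sigma_1$-convexity, we get
\[
h_k(x^{k-1})\ge h_k(x^k)+\frac{\sigma_1(1-t)}2d_k^2-\frac{\varepsilon_k}t\ge h_k(x^k)+\frac{\bar\sigma-\sigma_2}2d_k^2.
\]
This is \eqref{eq:f1} with $\bar\sigma-\sigma_2$ in place of $\sigma_1$. The sign of this coefficient played no role in Lemma \ref{lem:est}. Hence $\widetilde E(w^k)$ decreases to a finite limit $\zeta$, and $r_k:=\widetilde E(w^k)-\zeta$ satisfies $r_k-r_{k+1}\ge c\,d_k^2$. In particular $d_k\to0$.

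\emph{Nearby points.} Let $q^k$ minimize $q\mapsto h_k(x^k+q)+\frac12\|q\|^2$. Then $-q^k\in\partial h_k(x^k+q^k)$ and
\[
\tfrac12\|q^k\|^2\le h_k(x^k)-h_k(x^k+q^k)\le\varepsilon_k\le\tfrac{\lambda\sigma_2}2d_k^2.
\]
Put $\hat w^k:=w^k+(q^k,0,q^k)$ and $\hat r_k:=\widetilde E(\hat w^k)-\zeta$. With $g^k$ defined by \eqref{eq:g}, we have
\[
\hat g^k:=g^k-(q^k,q^k,0)\in\partial\widetilde E(\hat w^k),\qquad
\hat r_k-r_k=h_k(x^k+q^k)-h_k(x^k)+\gamma\langle s^{k-1},q^k\rangle.
\]
Thus $\hat w^k-w^k$, $\hat g^k$ and $\hat r_k$ tend to zero. By Lemma \ref{lem:lim}, every limit point $\bar w$ of the bounded sequence $\{\hat w^k\}$ satisfies $\widetilde E(\bar w)=\zeta$ and $0\in\partial\widetilde E(\bar w)$. As in Theorem \ref{thm:sub}, the limit points of $\{x^k\}$ are therefore critical. Moreover, with $K$ as before, there is $M>0$ such that
\[
\|\hat g^k\|\le Md_k,\qquad|\hat r_k-r_k|\le Md_k^2\qquad(k\in K).
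\]

\emph{Summation.} If $k\in K$ and $r_k\le2Md_k^2$, then
\[
\sqrt{r_k}-\sqrt{r_{k+1}}\ge\frac{c\,d_k^2}{2\sqrt{r_k}}\ge\frac{c}{\sqrt{8M}}\,d_k,
\]
so these steps are summable. The remaining indices of $K$ form a set $K'$ on which $\hat r_k\ge r_k/2>0$. Take $U,\eta,\varphi$ from the KL property at a limit point of $\{\hat w^k\}$. For all large $k\in K'$ with $\hat w^k\in U$, we have $\varphi'(r_k/2)\ge\varphi'(\hat r_k)\ge1/(Md_k)$, and so
\[
\varphi(r_k/2)-\varphi(r_{k+1}/2)\ge\frac{c}{2M}\,d_k.
\]
Telescoping and covering the closure of $\{\hat w^k\}$ as in Theorem \ref{thm:main}, we obtain $\sum_{k\in K'}d_k<\infty$. Now \eqref{eq:half} completes the proof.
\end{proof}

\subsection{On the KL assumption}

If $f_1$ and $f_2$ are semialgebraic, then $E$ and $\widetilde E$ are proper, closed and semialgebraic, and hence are KL functions \cite{BDLS}. The abstract of \cite{YN} places the KL assumption on $f$, and a remark before their Theorem 3 says, with reference to \cite{LPT}, that it passes to $E$. However, the transfer result of \cite{LPT} assumes that the second component is smooth. Without smoothness, both the transfer and the convergence can fail, even for $\gamma=0$.

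\begin{example}\label{ex:1}
On $\R^2$, let $f(x):=\frac12x_2^2$, which is a KL function. We construct a decomposition of $f$ with $\sigma_1=\sigma_2=1$ for which \RInDCAe\ with $\gamma=0$ can generate a bounded nonconvergent sequence.

\emph{The sequence.} Put $\tau_0:=1$. Given $\tau_j$, choose $\tau_{j+1}\in(0,\tau_j/2]$ so that
\[
N_j:=\frac{\log(\tau_j/\tau_{j+1})}{\log(1+\kappa_j)},\qquad\text{where}\quad
\kappa_j:=\frac{(\tau_j-\tau_{j+1})^2}{1+(\tau_j-\tau_{j+1})^2},
\]
is a positive integer. This is possible because the quotient is continuous in $\tau_{j+1}$ and tends to infinity as $\tau_{j+1}\downarrow0$. Let $p^j:=(j\bmod2,\tau_j)$, let $S_j$ be the segment $[p^j,p^{j+1}]$, and let $L_j$ be the line containing it. Choose a unit direction $e^j$ and a unit normal $\nu^j$ of $L_j$, and note that $(e^j_2)^2=\kappa_j$.

For $j=0,1,\dots$ in turn, list the points of $S_j$ with second coordinates $\tau_j(1+\kappa_j)^{-i}$, $i=0,\dots,N_j-1$. The resulting sequence $\{x^k\}$ lies in $[0,1]^2$ and contains every $p^j$, so it does not converge. Any two consecutive points lie on a common $S_j$ and satisfy $x^{k+1}_2-x^k_2=-\kappa_jx^{k+1}_2$. Equivalently, $x^{k+1}-x^k=-\langle\nabla f(x^{k+1}),e^j\rangle e^j$. Hence
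\begin{equation}\label{eq:zig}
x^k=x^{k+1}+\nabla f(x^{k+1})+\theta_k\nu^j,\qquad
\theta_k:=-\langle\nabla f(x^{k+1}),\nu^j\rangle\in[-\tau_j,\tau_j].
\end{equation}

\emph{The decomposition.} Define
\[
h(x):=\sum_{i\ge0}\tau_i\dist(x,L_i),\qquad f_2:=\tfrac12\|\cdot\|^2+h,\qquad f_1:=f_2+f.
\]
The convex function $h$ is finite, since $\sum_i\tau_i\le2$ and every $L_i$ meets $[0,1]^2$. Thus $f_1$ and $f_2$ are $1$-convex, and Assumption \ref{ass:1} holds.

Over $0\le x_1\le1$, the line $L_i$ has height in $[\tau_{i+1},\tau_i]$. So for $i\neq j$, the segment $S_j$ lies in a closed half-plane bounded by $L_i$, and one of $\pm\nu^i$ is a subgradient of $\dist(\cdot,L_i)$ at all points of $S_j$. Let $b^j$ be the sum of these subgradients over $i\neq j$, with weights $\tau_i$. Adding the subgradient inequalities, we find
\[
b^j+\theta\nu^j\in\partial h(x)\quad\text{for all }x\in S_j\text{ and }|\theta|\le\tau_j.
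\]
When $x^k,x^{k+1}\in S_j$, take $y^k:=x^k+b^j$. Then $y^k\in\partial f_2(x^k)$, and \eqref{eq:zig} shows that $y^k\in\partial f_1(x^{k+1})$. So \eqref{eq:alg} holds with $\gamma=\lambda=0$. By Theorem \ref{thm:main}, the corresponding $E$ is not a KL function.
\end{example}

\section{Conclusion and perspective}\label{sec:6}

We proved the convergence theorem of You and Niu by discarding the steps that shrink by a factor of at least two and summing the others locally. The same method applies to the inexact algorithm, and Example \ref{ex:1} shows that the KL property of the objective cannot replace that of the auxiliary function.

The summation argument uses the algorithm only through the estimates of Lemma \ref{lem:est} and the form of $E$ required in Lemma \ref{lem:lim}. It can therefore be reused for other inertial methods with these two properties. It would be interesting to determine the nonsmooth decompositions for which the KL property of $f$ alone implies convergence.

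\end{document}
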